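# Exponentially Many Changes of Structure in the Continuation of Optimal Control Problems with a Single State Constraint and Control

Claude

*Autonomous unpublished manuscript*

**Abstract:** Shooting methods for state constrained problems need the structure of the solution, which is commonly found by tightening the constraint gradually. We show that the structure can change exponentially often along this homotopy, although shooting is well-posed at all but finitely many of its points. We consider minimum energy control of a linear plant whose impulse response $k$ tends to 1. The output must stay above a sinusoid of long period, lowered by a small and slowly decaying transient. Over $N$ periods, and for a range of constraint levels independent of $N$, the sign of $c=\int_0^\infty k(1-k)$ decides the outcome. If $c<0$, the structure changes at most $N$ times. If $c>0$, it changes exactly $2^N-1$ times, following the reflected Gray code. The second case occurs for every order $q\ge1$ of the constraint, with data independent of $N$. For $q\geq 2$, two parameters then suffice to produce all the $2^N$ pieces allowed by the sensitivity theory of Bonnans and Hermant. On a fixed horizon, every linear plant of order $q\ge2$ admits a polynomial obstacle of degree $2N+2$ with at least $2^N-1$ changes.

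**Key-words:** Optimal control, state constraints, shooting algorithm, continuation, touch points, sensitivity analysis, Gray code, lower bound.

## 1 Introduction

The shooting equations of a state constrained optimal control problem can be written only when the boundary arcs and touch points of the solution have been listed. A classical way to obtain this list is to start from the unconstrained problem, move the constraint towards its true position, and update the equations whenever a contact appears or disappears (see e.g. [2]). The number of updates is thus a basic measure of the cost of the approach.

The local theory is well developed. For a scalar control and a scalar constraint of order $q$, Bonnans and Hermant [3] characterize the invertibility of the shooting Jacobian. They also prove Lipschitz stability and directional differentiability in the presence of nonessential touch points, which the results of Malanowski and Maurer [13] exclude. Continuation methods that handle changes of structure are analysed in [4] for $q=1$ and in [8] for $q=2$. Near a solution with $N$ nonessential touch points, the theory of [3] allows any of the $2^N$ subsets of these points to become active. One may hope for a much better bound when the numbers of states and parameters are fixed. Explicitly solved problems do have few regimes: three for the Bryson–Denham problem (see [15]), and at most eight contact patterns for the two-robot problem of [9].

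In finite dimension, exponentially long paths go back to Klee and Minty [10]. They were obtained for linear complementarity problems by Murty [14] and, with symmetric positive definite matrices, by Fathi [5]. Gärtner, Jaggi and Maria [6] and Mairal and Yu [12] obtained them for regularization paths. In these works the matrix is chosen for the purpose. In optimal control it is dictated by the dynamics, the constraint holds at a continuum of times, and the contact times move with the parameter. We know of no earlier exponential bound in this setting.

We show that the bound $2^N$ cannot be improved, even for one fixed, time-invariant, strongly convex linear quadratic problem in which only the horizon grows. The phenomenon needs no special plant: a mass with viscous friction above an oscillating floor exhibits it. For plants whose impulse response tends to 1, and a class of nearly sinusoidal obstacles, the sign of one integral, when nonzero, separates at most $N$ changes from exactly $2^N-1$. These bounds concern the solution path, and hence any method that resolves all its transitions. They do not bound the cost of solving a single instance, or of methods that step over transitions.

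Section 2 describes the problem and its contact sets. Section 3 states and proves the dichotomy. Section 4 treats arbitrary plants of order $q\ge2$ on a fixed horizon. Two technical lemmas are proved in the Appendix.

## 2 Contact Patterns

Consider a plant $\dot z=Az+Bu$, $z(0)=0$, with state in $\mathbb R^n$, scalar control $u$ and scalar output $y=Fz$. Its impulse response $k(t)=Fe^{tA}B$ is assumed not identically zero, and is extended by zero to $t<0$. The output is $y_u(t)=\int_0^tk(t-r)u(r)\,dr$. Given a smooth function $h$ and a level $\mu<h(0)$, we study

$$(\mathcal P^\mu)\qquad \min_{u\in L^2(0,T)}\ \frac12\int_0^Tu(t)^2dt\quad\text{subject to}\quad y_u(t)\ge\mu-h(t),\quad t\in[0,T].$$

The order $q$ of the constraint is the least integer with $k^{(q-1)}(0)\ne0$. We call $x:=y_u-\mu+h$ the *slack*. Adding time as a state puts $(\mathcal P^\mu)$ in the form of [3]. Set

$$k_0:=k(0),\qquad m(s):=\int_0^sk,\qquad G(t,s):=\int_0^{\min(t,s)}k(t-r)k(s-r)\,dr .$$

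The total mass of a measure $\eta\geq0$ is denoted by $|\eta|$.

**Lemma 2.1.** *Problem $(\mathcal P^\mu)$ has a unique solution $u$. It is characterized by the existence of a measure $\eta\ge0$ such that*

$$u(r)=\int k(s-r)\,d\eta(s),\qquad x\ge0,\qquad \int x\,d\eta=0. \tag{1}$$

*This measure is unique, and $y_u=\int G(\cdot,s)\,d\eta(s)$. If a control $v$ has slack at least $\sigma>0$ on $[0,T]$, then*

$$|\eta|\le\|v\|_2^2/(4\sigma). \tag{2}$$

*The slack (in the uniform norm) and $\eta$ (in the weak-∗ topology) depend continuously on $(\mu,h)\in\mathbb R\times C[0,T]$.*

*Proof.* Every smooth function vanishing near 0 is an output, because $y_v^{(q)}=k^{(q-1)}(0)v+k^{(q)}*v$ is a Volterra equation of the second kind. Since $\mu<h(0)$, a control with positive slack exists. Strong convexity and the convex multiplier rule give existence, uniqueness and (1).

By (1), $\langle u,v\rangle=\int y_v\,d\eta$ for all $v$. This determines $\eta$, whose support does not contain 0. It also gives
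$$\sigma|\eta|\le\int(y_v-y_u)\,d\eta=\langle u,v-u\rangle\le\|v\|_2^2/4.$$
Along a convergent sequence of data, the multipliers are bounded by (2). As $G$ is continuous, weak-∗ convergence of multipliers implies uniform convergence of slacks. Every limit point therefore satisfies (1), and uniqueness yields continuity. □

**Assumptions.** In Sections 2 and 3 we assume:

**(H)** $k(t)\to1$ as $t\to\infty$.

Up to a scaling of $u$, this describes an integrator in series with a stable system of nonzero static gain. Since $k$ is an exponential polynomial, we may fix $\alpha>0$ such that $k-1$ and its derivatives are $O(e^{-\alpha t})$. We also fix $\gamma\in(0,\alpha)$ and define

$$c:=\int_0^\infty k(t)\,(1-k(t))\,dt .$$

Given a period $L\ge8$ and an integer $N\geq 1$, let $\omega:=2\pi/L$, $T:=NL$ and

$$h(t):=1+\cos\omega t+\varphi(t),\qquad \varphi\in\Phi_\delta, \tag{3}$$

where, for $\delta>0$,

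$$\Phi_\delta:=\{\varphi\in C^\infty[0,T]:\ \delta e^{-\gamma t}\le\varphi(t)\le2\delta e^{-\gamma t},\ \ \ddot\varphi\ge-\delta\}.$$

The main example is $\varphi=\delta e^{-\gamma t}$. In that case $(\mathcal P^\mu)$ can be written as a time-invariant linear quadratic problem with $n+3$ states and one affine constraint.

Throughout, $C$ denotes constants that depend only on $k,\alpha,\gamma$.

**Definitions.** The crests of the sinusoidal obstacle are at $t_j:=(j-\frac12)L$, $1\le j\le N$. For $w\in(0,1]$, the *windows* are $W_j:=[t_j-w,t_j+w]$. For the solution of $(\mathcal P^\mu)$, let $\nu_j(\mu):=\eta(W_j)$ and

$$S(\mu):=\{j:\nu_j(\mu)>0\}\ \subset\ Z(\mu):=\{j: x\text{ vanishes somewhere in }W_j\}.$$

We call $S(\mu)$ the *contact pattern*, and say that $\mu$ is *critical* if $S(\mu)\ne Z(\mu)$. As in [3], a touch point $\tau$ is *essential* if $\eta(\{\tau\})>0$, and *reducible* if $\ddot x(\tau)>0$. Finally, set

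$$P(t):=\eta([t,T]),\qquad b:=\dot x-k_0^2P .$$

### 2.1 Junction conditions

**Proposition 2.1.** *Let $w\in(0,1]$ and let $L$ be large enough, depending only on $k$. There exist $\bar\mu,\bar\delta>0$, independent of $N$, such that the following holds for $\mu\in[0,\bar\mu]$, $\delta\le\bar\delta$ and $\varphi\in\Phi_\delta$. We have $|\eta|\le4\mu$, and $x>0$ outside the interiors of the windows. Moreover, for $j\in Z(\mu)$:*

(i) *If $q\ge2$, then $x$ has exactly one zero in $W_j$, and $\ddot x\ge\omega^2/2$ on $W_j$.*

(ii) *If $q=1$, the zeros of $x$ in $W_j$ form an interval, possibly a point. On it $\eta$ has a density, which is at least $\omega^2/(2k_0^2)$. For $t\in W_j$,*

$$P(t)=\operatorname{median}\big(P(t_j-w),\ -b(t)/k_0^2,\ P(t_j+w)\big). \tag{4}$$

*Proof.* If $\mu=0$, then $\eta=0$. If $\mu>0$, take $v:=4\mu\mathbf 1_{[0,1]}$. Then $|y_v|\le C\mu$, and $y_v\ge2\mu$ on $[L/4,T]$ when $L$ is large. Since $h\ge1$ on $[0,L/4]$, the slack of $v$ is at least $\mu$ for small $\bar\mu$. So (2) gives $|\eta|\le4\mu$.

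By Lemma A.1(ii), $b$ is $C^1$ and $|\dot y_u|+|\dot b-\ddot h|\le C\mu$. Let $t$ lie outside the interiors of the windows, and let $t_j$ be a nearest crest. For small $\bar\mu$ and $\bar\delta$,
$$x(t)\ge x(t)-x(t_j)\ge1-\cos\omega w-2\delta-CL\mu>0.$$
Likewise, $\dot b\ge\omega^2\cos(\pi/4)-\delta-C\mu\ge\omega^2/2$ on the windows. When $q\ge2$ we have $k_0=0$ and $b=\dot x$, which proves (i).

Let $q=1$. An atom of $\eta$ would produce a negative jump of $\dot x$ at a minimum of $x$. Hence there are no atoms, and $x$ is $C^1$. On each subinterval of $W_j$ where $x>0$, we have $\ddot x=\dot b>0$. Such a subinterval cannot join two zeros, so the zeros form an interval. On this interval $\dot x=0$, that is, $P=-b/k_0^2$, which gives the density. To its left, $\dot x<0$ and $P=P(t_j-w)$. To its right, $\dot x>0$ and $P=P(t_j+w)$. Since $P$ is nonincreasing, (4) follows. □

Thus $|S(\mu)|$ is the number of essential touch points if $q\geq2$, and the number of boundary arcs if $q=1$. It determines the structure used in the shooting equations. The $\nu_j$ are continuous, so $S(\mu)$ is constant on any interval on which $|S(\mu)|$ is constant. Counting changes of pattern therefore amounts to counting changes of structure.

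**Remark 2.1.** We recall the two results of [3] to which we refer. Both assume a Hamiltonian strongly convex in $u$, a regular constraint inactive at $0$ and $T$, finitely many junctions, reducible touch points, and strict complementarity on boundary arcs.

- By [3, Theorem 3.2], at a local solution whose touch points are all essential, the shooting Jacobian is invertible if and only if the second-order sufficient condition holds and, when $q\ge3$, there is no boundary arc.
- By [3, Theorem 4.1, Corollary 4.1], for $q\ge2$ and under the strong second-order condition, the solution is Lipschitz and directionally differentiable under smooth perturbations that preserve the order. Nonessential touch points are allowed.

Here $H_{uu}=1$, and the coefficient of $u$ in the $q$-th derivative of the constraint is a nonzero constant. The quadratic form [3, (68)] equals $\|v\|_2^2$ plus nonnegative terms. By Proposition 2.1, shooting is therefore well-posed at every noncritical $\mu\in[0,\bar\mu]$. If $q\ge2$, the second result applies at every $\mu\in[0,\bar\mu]$. The constants of convexity, regularity, coercivity and reducibility do not depend on $N$.

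## 3 Number of Changes of Structure

Define the *rank* of $S\subset\{1,\dots,N\}$ by

$$\rho(S):=\sum_{j=1}^N\beta_j(S)\,2^{N-j},\qquad \beta_j(S):=|S\cap\{1,\dots,j\}|\bmod2 .$$

This is a bijection onto $\{0,\dots,2^N-1\}$. Listing the sets by rank gives the reflected Gray code, in which consecutive sets differ by one element. For $N=3$ the list is
$$\emptyset,\ \{3\},\ \{2,3\},\ \{2\},\ \{1,2\},\ \{1,2,3\},\ \{1,3\},\ \{1\}.$$

### 3.1 Statement of main results

**Theorem 3.1 (Linear or exponential).** *Assume (H) and $c\ne0$. There exist $w$ and $L_0$ such that, for each $L\ge L_0$, there are $\bar\mu,\bar\delta>0$ with the following properties. For all $N\ge1$, $\delta\in(0,\bar\delta]$ and $\varphi\in\Phi_\delta$, with $h$ given by (3):*

(i) *The conclusions of Proposition 2.1 hold, and $[0,\bar\mu]$ contains finitely many critical values. The shooting algorithm is well-posed at all other values.*

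(ii) *If $c<0$, then $S(\mu)$ is nondecreasing for inclusion on $[0,\bar\mu]$. It changes at most $N$ times.*

(iii) *If $c>0$, there are $0=\mu_0<\mu_1<\dots<\mu_{2^N}=\bar\mu$ such that*
$$\rho(S(\mu))=i\qquad\text{for all }\mu\in(\mu_i,\mu_{i+1}).$$
*The pattern changes exactly $2^N-1$ times, and $\mu_{2^N-1}\le C\delta$.*

**Remark 3.1.** We have $c>0$ whenever $k$ is nonconstant with values in $[0,1]$. Case (iii) thus occurs at every order: take $k=1-\frac12e^{-t}$ for $q=1$, and $k=(1-e^{-t})^{q-1}$ for $q\ge2$. For $q=2$ this is the plant $\ddot y+\dot y=u$.

Both cases occur in the family $y^{(3)}+2a\ddot y+\dot y=u$, $a>0$. Here $\int(1-k)=2a$ and $\int(1-k)^2=a+1/(4a)$, so $c=a-1/(4a)$. The threshold is the damping ratio $a=1/2$.

The next corollary shows that deforming the transient gives no shortcut, and that the count allowed by [3] is attained in a plane of parameters.

**Corollary 3.1.** *In the setting of Theorem 3.1, let $c>0$.*

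(i) *Every continuous path in $[0,\bar\mu]\times\Phi_\delta$ (with the uniform norm) along which $\mu$ goes from $0$ to $\bar\mu$ meets all $2^N$ patterns.*

(ii) *Let $q\ge2$ and $\varphi=\delta e^{-\gamma t}$, and regard $(\mu,\delta)\in\mathbb R^2$ as the parameter. At $(0,0)$ the solution has $N$ nonessential reducible touch points. All $2^N$ patterns occur in every neighbourhood of $(0,0)$. The directional derivative of the optimal control at $(0,0)$ is a piecewise linear map on $\mathbb R^2$ with exactly $2^N$ distinct linear pieces.*

### 3.2 Proof that all patterns occur

Instead of prescribing $\mu$, we tie it to the control by $\mu=\int_0^Tu$. If $u$ is given by the first relation in (1), this reads $\mu=\int m\,d\eta$, and the slack becomes

$$x=h-\int K(\cdot,s)\,d\eta(s),\qquad K(t,s):=m(s)-G(t,s). \tag{5}$$

Now $K(s,s)\to c$ as $s\to\infty$. When $c>0$, adding mass in a window therefore *lowers* the slack there. Each window has two consistent states, one with contact and one without. If the windows interact weakly, these states can be chosen independently. This last idea is familiar from the anti-integrable limit in dynamics [1].

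The following criterion holds for any $k$, $h$ and $T$.

**Proposition 3.1.** *Let $W_1,\dots,W_N$ be disjoint compact intervals in $(0,T)$, and let $t_j\in W_j$ and $a_j>0$. Put $R_i(t):=a_i\max_{s\in W_i}|K(t,s)|$. Assume that*

$$h(t)>\sum_{i:\ t\notin W_i}R_i(t)\qquad\text{for all }t\in[0,T], \tag{6}$$

$$a_j\min_{s\in W_j}K(t_j,s)>h(t_j)+\sum_{i\ne j}R_i(t_j)\qquad\text{for all }j. \tag{7}$$

*Then for each $S\subset\{1,\dots,N\}$ there is $\mu_S<h(0)$ such that the solution of $(\mathcal P^{\mu_S})$ has $\eta(W_j)>0$ for $j\in S$, and $x>0$ outside $\bigcup_{j\in S}W_j$. Moreover, $|\mu_S|\le\sum_ia_i\max_{W_i}|m|$.*

*Proof.* For $\nu$ in the box $\prod_{j\in S}[0,a_j]$, let $u_\nu$ minimize
$$\frac12\|u\|_2^2-\sum_{j\in S}\nu_j\min_{W_j}(y_u+h).$$
Each minimum is concave and Lipschitz in $u$. Hence $u_\nu$ is unique and continuous in $\nu$. By the formula for the subdifferential of a maximum, $u_\nu(r)=\int k(s-r)\,d\eta(s)$, where $\eta=\sum_{j\in S}\eta_j$. Here $\eta_j\ge0$ has mass $\nu_j$ and is carried by the minimizers of $y_{u_\nu}+h$ in $W_j$.

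Set $\mu:=\int_0^Tu_\nu=\int m\,d\eta$. The slack is then given by (5), and $X_j(\nu):=\min_{W_j}x$ is continuous in $\nu$. By (6), $x>0$ outside $\bigcup_{j\in S}W_j$, and $X_j>0$ on the face $\nu_j=0$. By (7), $X_j<0$ on the face $\nu_j=a_j$.

The Poincaré–Miranda theorem [11] states that a continuous map from a box in $\mathbb R^d$ to $\mathbb R^d$ has a zero if each component has opposite signs on the corresponding pair of faces. So there is $\nu$ with $X_j(\nu)=0$ for all $j\in S$, and necessarily $\nu_j>0$. For this $\nu$, conditions (1) hold. Finally, $x(0)>0$ means $\mu<h(0)$. □

**Lemma 3.1.** *Let $c>0$. If $w$ is small, $L$ is large, and $\delta$ is small depending on $w$ and $L$, then Proposition 3.1 applies to (3) for all $N$ and all $\varphi\in\Phi_\delta$. It gives $|\mu_S|\le C\delta$.*

*Proof.* By Lemma A.1(i),
$$|K(t,s)|\le Ce^{-\alpha(t-s)}\quad(s\le t),\qquad |K(t,s)|\le C(1+s-t)\quad(s\ge t).$$
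The same lemma gives $K(t_j,s)\ge c-Cw-Ce^{-\alpha L/2}\ge c/2$ for $s\in W_j$.

Take $a_j:=6c^{-1}\delta e^{-\gamma t_j}$. For $t\in W_j$ and large $L$,
$$\sum_{i\ne j}R_i(t)\le C\delta e^{-\gamma t_j}\sum_{l\ge1}\big(e^{-(\alpha-\gamma)lL}+lL\,e^{-\gamma lL}\big)<\delta e^{-\gamma(t_j+1)}\le h(t).$$
This proves (6) on the windows. It also shows that the right side of (7) is less than $3\delta e^{-\gamma t_j}=a_jc/2$, which proves (7).

Outside the windows $h\ge1-\cos\omega w$, while
$$\sum_iR_i\le C\delta\sum_i(1+t_i)e^{-\gamma t_i}\le C\delta.$$
So (6) holds there for small $\delta$. The same sum bounds $|\mu_S|$. □

**Remark 3.2 (An explicit instance).** For every $N$, all $2^N$ patterns occur, as $\mu$ varies, for
$$\ddot y+2\dot y=2u,\qquad y(t)\ge\mu-1-\cos t-\tfrac1{25}e^{-t},\qquad T=2\pi N .$$
Indeed $k=1-e^{-2t}$, so $K(t,s)=\frac14k(s)^2e^{-2(t-s)}$ for $s\le t$, and $0\le\partial_sK\le1$ everywhere. Take $t_j=(2j-1)\pi$, $w=\frac12$, $\delta=\frac1{25}$ and $a_j=16\delta e^{-t_j}$. In units of $\delta e^{-t_j}$, we have $h(t_j)=1$, the left side of (7) exceeds $1.4$, and on $W_j$
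$$h>0.6,\qquad \sum_{i\ne j}R_i\le16\sum_{l\ge1}\Big(2\pi l+\frac{5+e^2}4\Big)e^{-2\pi l}<0.3 .$$
Outside the windows, $\sum_iR_i\le16\delta\sum_i(t_i+\frac34)e^{-t_i}<0.12<1-\cos\frac12$. Hence (6) and (7) hold.

### 3.3 Proof of the dichotomy (Theorem 3.1)

It remains to find the order in which the patterns occur. Let
$$J_S:=\{\mu\in[0,\bar\mu]:\ S(\mu)\subset S\subset Z(\mu)\}.$$
This set is closed by Lemma 2.1.

**Proposition 3.2.** *Let $c\ne0$. Let $w$ be small, $L$ large, and $\bar\mu,\bar\delta$ as in Proposition 2.1 with $\bar\mu\le w\omega^2$. These choices can be made independently of $N$ so that, for every nonempty $S=\{j_1<\dots<j_p\}$ and all $\mu<\tilde\mu$ in $J_S$,*
$$\operatorname{sign}\big(\nu_{j_l}(\tilde\mu)-\nu_{j_l}(\mu)\big)=(-\operatorname{sign}c)^{\,l-1},\qquad l=1,\dots,p .$$

*Proof.* Tildes refer to $\tilde\mu$. Set $V_l:=W_{j_l}$, $\zeta:=\tilde\eta-\eta$, $D:=\tilde P-P$ and $Y:=y_{\tilde u}-y_u$.

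The function $D$ is constant on each component of $[0,T]\setminus\bigcup V_l$. Let $D_l$ be its value just before $V_l$, and let $D_{p+1}:=0$. We seek the sign of
$$\xi_l:=\zeta(V_l)=D_l-D_{l+1}.$$
Both slacks are nonnegative and vanish somewhere in $V_l$. Their difference therefore has a zero $s_l\in V_l$, so that

$$Y(s_l)=\tilde\mu-\mu,\qquad l=1,\dots,p. \tag{8}$$

In particular $\tilde u\ne u$. By complementarity, $\int(\tilde x-x)\,d\zeta\le0$. Hence $0<\|\tilde u-u\|_2^2=\int Y\,d\zeta\le(\tilde\mu-\mu)D_1$, and

$$D_1>0. \tag{9}$$

We use the notation
$$f_{li}:=e^{-\alpha|s_l-s_i|/2},\qquad d_i:=|D_i|+|D_{i+1}|,\qquad \Delta_l:=\sum_if_{li}d_i,$$
$$I_l:=\int_{V_l}|D|,\qquad \Pi_l:=\int_0^Te^{-\alpha|s-s_l|}|D(s)|\,ds .$$

*Step 1: the motion of the contacts has a small effect.* We first show that

$$I_l\le Cw\,(d_l+\Pi_l). \tag{10}$$

By Lemma A.1(ii), $|\tilde b-b|\le C\Pi_l$ on $V_l$. If $q=1$, then (10) follows from (4), since the median is 1-Lipschitz for the maximum norm.

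If $q\ge2$, let $\tau,\tilde\tau$ be the two touch points in $V_l$. We have $b(\tau)=\tilde b(\tilde\tau)=0$ and $\dot b\ge\omega^2/2$, so $|\tilde\tau-\tau|\le C\omega^{-2}\Pi_l$. Between these points, $|D|\le4\bar\mu\le4w\omega^2$. Elsewhere in $V_l$, $D$ equals $D_l$ or $D_{l+1}$. This proves (10).

Now split the integral $\Pi_l$ over the $V_i$ and the gaps. Assign each gap to the adjacent $V_i$ nearest to $V_l$. This gives $\Pi_l\le C\sum_if_{li}^2(d_i+I_i)$. Since $f_{li}f_{ij}\le f_{lj}$ and $\sum_if_{ij}\le C$, (10) yields
$$\sum_if_{li}I_i\le Cw\sum_jf_{lj}(d_j+I_j).$$
For small $w$ we can absorb the terms $I_j$ on the right:

$$\sum_if_{li}I_i\le Cw\,\Delta_l. \tag{11}$$

*Step 2: an approximate recurrence.* Let $\bar\zeta:=\sum_i\xi_i\delta_{s_i}$, where $\delta_s$ is the Dirac mass at $s$. Put $\bar D(t):=\bar\zeta([t,T])$ and $\bar Y:=\sum_i\xi_iG(\cdot,s_i)$.

The function $D-\bar D$ vanishes outside the $V_i$, and $\int_{V_i}|D-\bar D|\le I_i+2wd_i$. Apply Lemma A.1(ii) to $\zeta-\bar\zeta$ and integrate over $[s_{l-1},s_l]$. By (8) and (11), for $2\le l\le p$,
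$$|\bar Y(s_l)-\bar Y(s_{l-1})|\le C\sum_i(f_{l-1,i}+f_{li})(I_i+wd_i)\le Cw(\Delta_{l-1}+\Delta_l).$$

Set $g_l:=m(s_l)-m(s_{l-1})$, so that $|g_l-(s_l-s_{l-1})|\le C$. With the kernel $E$ of Lemma A.1(i),
$$\bar Y(s_l)-\bar Y(s_{l-1})=g_lD_l-\sum_iE(s_l,s_i)\xi_i+\sum_iE(s_{l-1},s_i)\xi_i .$$
Since $s_1\ge L/2-1$ and $s_l-s_{l-1}\ge L-2$, the same lemma gives
$$\Big|\sum_iE(s_l,s_i)\xi_i-c\,\xi_l\Big|\le Ce^{-\alpha L/2}\Delta_l .$$
Combining the last three displays, we obtain

$$\big|g_lD_l+c\,(D_{l-1}-2D_l+D_{l+1})\big|\le C(w+L^{-1})(\Delta_{l-1}+\Delta_l). \tag{12}$$

*Step 3: signs.* The leading part of (12) is $g_lD_l+cD_{l-1}$. Accordingly, define
$$\lambda_1:=1,\qquad\lambda_l:=-\frac{c}{g_l}\lambda_{l-1},\qquad Q_l:=\frac{D_l}{\lambda_l},\qquad M_l:=\max_i2^{-|i-l|}|Q_i| .$$
For large $L$, whatever the lengths of the gaps, we have $g_l>0$ and
$$\Big|\frac{\lambda_l}{\lambda_{l-1}}\Big|\le\frac CL\le\frac14,\qquad f_{l-1,l}\Big|\frac{\lambda_{l-1}}{\lambda_l}\Big|\le\frac14 .$$
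It follows that $f_{li}|\lambda_i|\le4^{-|i-l|}|\lambda_l|$ for all $i,l$. Also $d_i\le3\cdot2^{|i-l|}|\lambda_i|M_l$. Therefore $\Delta_l\le9|\lambda_l|M_l$.

Divide (12) by $|c\lambda_{l-1}|$. Use $|2D_l-D_{l+1}|\le2\Delta_l$, and note that $M_l$ and $M_{l-1}$ differ by a factor of at most 2. For small $w$ and large $L$, this gives
$$|Q_l-Q_{l-1}|\le C(w+L^{-1})\min(M_{l-1},M_l)\le\tfrac14\min(M_{l-1},M_l).$$
By (9) and Lemma A.2, $0<Q_l\le\frac54Q_{l-1}$. Hence $|D_{l+1}|<|D_l|$, and $\xi_l$ has the sign of $\lambda_l$. □

*Proof of Theorem 3.1.* Choose successively $w$, $L_0$, $\bar\mu$ and $\bar\delta$ so that Propositions 2.1 and 3.2 apply. If $c>0$, require also that Lemma 3.1 applies, with $|\mu_S|<\bar\mu$.

(i) Let $\mu$ be critical, $S:=Z(\mu)$ and $j\in S\setminus S(\mu)$. Then $\mu\in J_S$ and $\nu_j(\mu)=0$. By Proposition 3.2, $\nu_j$ is strictly monotone on $J_S$, so each pair $(S,j)$ accounts for at most one critical value. Well-posedness at the other values follows from Remark 2.1.

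By continuity, $S(\mu)$ is constant near each noncritical value. The critical values thus cut $(0,\bar\mu)$ into finitely many open intervals. Each has a constant pattern $S$, and its closure lies in $J_S$.

(ii) If $c<0$, Proposition 3.2 shows that each $\nu_j$ is nondecreasing on each of these closures, and hence on $[0,\bar\mu]$.

(iii) Let $c>0$, and let $S^-$ and $S^+$ be the patterns to the left and right of a critical value $\mu\in(0,\bar\mu)$. If $S^-=S^+$, strict monotonicity gives $\nu_j(\mu)>0$ for all $j\in S^+$, so the pattern does not change at $\mu$. Otherwise, let $j$ be the least index at which the two sets differ. Then $\nu_j(\mu)=0$, and there are two cases.

- If $j\in S^+$, then $\nu_j$ increases on $J_{S^+}$, so $j$ has an odd position in $S^+$.
- If $j\in S^-$, then $\nu_j$ decreases on $J_{S^-}$, so $j$ has an even position in $S^-$.

In both cases $\beta_j(S^-)=0$ and $\beta_j(S^+)=1$, while the earlier digits agree. Thus $\rho(S^-)<\rho(S^+)$.

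The first interval has the empty pattern, since $h>0$. For $S\ne\emptyset$, the value $\mu_S$ of Lemma 3.1 is noncritical, and it is positive because $\eta=0$ for $\mu\le0$. So every set is the pattern of one of the intervals. The rank therefore takes all the values $0,\dots,2^N-1$, in increasing order. The last pattern is $\{1\}$, whence $\mu_{2^N-1}\le\mu_{\{1\}}\le C\delta$. □

*Proof of Corollary 3.1.* (i) By Lemma 2.1, the pattern at a noncritical value persists under small changes of $\varphi$. Applying this just to the left and right of $\mu_i$ shows that $\mu_i$ is continuous in $\varphi$. Along the path, the continuous function $\mu-\frac12(\mu_i(\varphi)+\mu_{i+1}(\varphi))$ goes from negative to positive. Where it vanishes, the pattern has rank $i$.

(ii) At $(0,0)$ we have $u=0$ and $x=1+\cos\omega t$. All patterns occur arbitrarily close to this point because $|\mu_S|\le C\delta$.

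By [3, Corollary 4.1], the derivative in the direction $(\mu,\delta)$ minimizes $\frac12\|v\|_2^2$ subject to $y_v(t_j)\ge\mu-\delta e^{-\gamma t_j}$, $1\le j\le N$. The functions $k(t_j-\cdot)$ are linearly independent. Each active set thus defines one linear map of $(\mu,\delta)$, and $v$ determines the multipliers.

Repeat the proof of Proposition 3.1 with $W_j=\{t_j\}$, imposing the constraint only at these points. The required inequalities were checked in Lemma 3.1. Each $S$ is then the strictly complementary active set for some direction, and hence for an open set of directions. The corresponding linear maps are distinct, because their multipliers have different supports. □

## 4 Arbitrary Plants on a Fixed Horizon

We now drop (H) and (3), and let the obstacle depend on $N$. Then every plant of order $q\ge2$ has exponentially long homotopies, including those with $c<0$. The proof extracts from the short-time behaviour of $G$ a variant of Murty's triangular matrix [14], in which the entry 2 is replaced by $2-1/q$.

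**Theorem 4.1.** *Let the plant have order $q\ge2$, and let $T>0$ and $N\ge1$. There exist a polynomial $h$ of degree $2N+2$, disjoint intervals $W_0,\dots,W_N\subset(0,T)$, and levels $\mu_-<\mu_+<h(0)$ such that:*

(i) *The constraint is inactive at $\mu_-$. For each $\mu\in[\mu_-,\mu_+]$, the contact set consists of reducible touch points, at most one in each $W_j$ and none elsewhere.*

(ii) *For each $S\subset\{1,\dots,N\}$, there is a nonempty open subinterval of $[\mu_-,\mu_+]$ on which $S(\mu)=Z(\mu)=\{0\}\cup S$.*

*In particular, the structure changes at least $2^N-1$ times.*

*Proof. Step 1: point constraints.* After scaling the control, $k(t)=t^{q-1}(1+O(t))$. Therefore, as $t\to0$ and $s/t\to0$,

$$G(t,t)\sim\frac{t^{2q-1}}{2q-1},\qquad G(t,s)\sim\frac{t^{q-1}s^q}{q}. \tag{13}$$

Let $t_j:=\varepsilon^{N+1-j}$ for $0\le j\le N$, with $\varepsilon>0$ small. If the constraint is imposed only at these times, with values $h_j$, the optimality system is

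$$X_j=h_j-\mu+\sum_iG(t_j,t_i)\nu_i\ge0,\qquad\nu_j\ge0,\qquad\nu_jX_j=0. \tag{14}$$

Its solution is unique, since the Gram matrix $(G(t_j,t_i))$ is positive definite. Rescale by
$$X_j=t_j^{q-1}\hat X_j,\qquad h_j=t_j^{q-1}\hat h_j,\qquad\nu_i=(2q-1)t_i^{-q}\hat\nu_i,\qquad\mu=t_0^{q-1}\hat\mu .$$
Let $\kappa:=2-1/q\in[\frac32,2)$, and choose $\hat h_0:=0$ and $\hat h_j:=6^{-j}-\kappa$ for $j\ge1$. By (13), as $\varepsilon\to0$ the coefficients of the rescaled equations converge to those of
$$\hat X_0=\hat\nu_0-\hat\mu,\qquad\hat X_j=6^{-j}-\kappa+\hat\nu_j+\kappa\sum_{i<j}\hat\nu_i\quad(j\ge1).$$
When $\sum_{i=0}^N\hat\nu_i=1$, the equations for $j\geq1$ read

$$\hat X_j=6^{-j}-(\kappa-1)\hat\nu_j-\kappa\sum_{i>j}\hat\nu_i. \tag{15}$$

Given $S$, proceed from $j=N$ down to $j=1$. If $j\notin S$, set $\hat\nu_j:=0$. If $j\in S$, choose $\hat\nu_j$ so that the right side of (15) vanishes. By induction, $0\le\hat\nu_j\le2\cdot6^{-j}$ and $\kappa\sum_{i>j}\hat\nu_i\le\frac45\,6^{-j}$. Hence $\hat\nu_j>0$ for $j\in S$, and $\hat X_j>0$ for the other $j\geq1$. Finally, set $\hat\mu:=\hat\nu_0:=1-\sum_{j\ge1}\hat\nu_j>0$.

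This is a strictly complementary solution of the limit system, with active set $\{0\}\cup S$. The principal submatrices of the limit matrix are invertible, so such a solution persists for small $\varepsilon$. Fix one $\varepsilon$ that works for all $S$, and let $\mu_S$ be the corresponding levels.

*Step 2: a polynomial obstacle.* Let $\psi$ be the polynomial of degree at most $N$ with $\psi(t_j)=h_j$. For $\Lambda>0$, put
$$h:=\psi+\Lambda\chi,\qquad\chi(t):=\prod_{j=0}^N(t-t_j)^2 .$$
Choose $\mu_-<\min_{[0,T]}\psi$ and $\mu_+$ so that every $\mu_S$ lies in $(\mu_-,\mu_+)$. Choose disjoint compact intervals $W_j$ around the $t_j$ on which $\ddot\chi>0$.

For some $\Lambda_0$ we have $h(0)>\mu_+$. A control with slack at least $\sigma>0$ for $(\Lambda_0,\mu_+)$ keeps this property for all $\Lambda\ge\Lambda_0$ and $\mu\le\mu_+$. By (2), the multipliers are uniformly bounded. Since $q\ge2$, the optimal controls are then bounded in $C[0,T]$, and the outputs are bounded in $C^2[0,T]$. As $\Lambda\to\infty$, the zeros of $x$ therefore approach $\{t_0,\dots,t_N\}$, and $\ddot x>0$ on each $W_j$, uniformly in $\mu$. This proves (i).

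Fix $\mu=\mu_S$. Any weak-∗ limit of $\eta$ as $\Lambda\to\infty$ has the form $\sum_j\nu_j\delta_{t_j}$, and the corresponding $X_j=\lim x(t_j)$ are nonnegative. If $\nu_j>0$, there are touch points $\tau\to t_j$ with $y_u(\tau)-\mu+\psi(\tau)\le x(\tau)=0$, so $X_j=0$. The limit is thus the unique solution of (14).

For large $\Lambda$, it follows that $\eta(W_j)>0$ for $j\in\{0\}\cup S$. For the other $j$, we have $x\ge y_u-\mu+\psi>0$ on a fixed neighbourhood of $t_j$, so $W_j$ contains no contact. By Lemma 2.1, the same holds for $\mu$ near $\mu_S$. This proves (ii). □

**Remark 4.1.** Theorem 4.1 does not extend to all plants of order one. Take $\dot y=u$, any $h$, and $\mu<\tilde\mu<h(0)$. On a component of $\{\tilde x>x\}$ we have $\tilde\eta=0$, so $\tilde x-x$ is convex there, and it vanishes at the left end. It cannot also vanish at the right end, so the component contains $T$. But then its derivative $\tilde P-P=-P$ is nonpositive, a contradiction. Hence $\tilde x\le x$, and the contact set only grows along the homotopy. By Remark 3.1, one more state in the plant is enough to produce the Gray code with a first-order constraint.

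## A Technical lemmas

**Lemma A.1.** *Assume (H).*

(i) *We have $|\partial_sG|\le C$ and $G(t,s)=m(\min(t,s))-E(t,s)$, where*
$$|E(t,s)|\le Ce^{-\alpha|t-s|},\qquad|E(s,s)-c|\le Ce^{-\alpha s}.$$

(ii) *There is a continuous kernel $\Gamma$, smooth off the diagonal, with $|\Gamma|+|\partial_t\Gamma|\le Ce^{-\alpha|t-s|}$ and the following property. If $\zeta$ is a signed measure on $[0,T]$, $D(t):=\zeta([t,T])$ and $Y:=\int G(\cdot,s)\,d\zeta(s)$, then*
$$\dot Y(t)=k_0^2D(t)+\int_0^T\Gamma(t,s)D(s)\,ds\qquad\text{a.e.}$$

*Proof.* (i) A change of variables gives
$$E(t,s)=\int_0^{\min(t,s)}k(r)\big(1-k(r+|t-s|)\big)\,dr,$$
which implies both bounds on $E$. The derivative $\partial_sG=k_0k(t-s)+\int_0^sk(t-r)\dot k(s-r)\,dr$ is bounded because $k$ is bounded and $\dot k$ is integrable.

(ii) We have $Y=y_v$, where by Fubini's theorem
$$v(r)=\int k(s-r)\,d\zeta(s)=k_0D(r)+\int_r^T\dot k(s-r)D(s)\,ds .$$
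Substituting into $\dot Y(t)=k_0v(t)+\int_0^t\dot k(t-r)v(r)\,dr$ gives the formula, with
$$\Gamma(t,s)=k_0\,\dot k(|t-s|)+\int_0^{\min(t,s)}\dot k(t-r)\dot k(s-r)\,dr .$$
The bounds follow from the decay of $\dot k$ and $\ddot k$. □

The weighted maximum below is a frequency envelope, a standard device in harmonic analysis.

**Lemma A.2.** *Let $Q\in\mathbb R^p$ with $Q_1>0$, and let $M_l:=\max_i2^{-|i-l|}|Q_i|$. If $|Q_l-Q_{l-1}|\le\frac14\min(M_{l-1},M_l)$ for $2\le l\le p$, then $0<Q_l\le\frac54Q_{l-1}$ for these $l$.*

*Proof.* All $M_l$ are positive. Suppose that $M_l$ is attained at some $i\ne l$. Then $M_i\le2^{|i-l|}M_l=|Q_i|$. The neighbour $i'$ of $i$ in the direction of $l$ therefore satisfies $|Q_{i'}|\ge\frac34|Q_i|$. This gives $M_l\ge\frac32M_l$, which is impossible. Hence $M_l=|Q_l|$ for all $l$, so $|Q_l-Q_{l-1}|\le\frac14|Q_{l-1}|$, and the claim follows by induction. □
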